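# A short convergence proof for a gradient method with line search and stochastic approximation steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krejić, Lužanin and Stojkovska proved almost sure convergence of a gradient method that takes Armijo steps while the noisy gradient is large and Stochastic Approximation (SA) steps afterwards. We give a short, self-contained proof of their theorem. As in the original, the gradient is Lipschitz and points away from the unique minimizer, the noise is bounded, the gradient noise is conditionally centered, and the gains satisfy the Robbins–Monro conditions. The lower bound on the switching threshold is also unchanged. Once the gains are small, an Armijo step obeys the descent inequality of the SA step it replaces, so the two phases need no separate analysis. Fatou's lemma and an elementary crossing argument then give convergence, without any martingale convergence theorem. The original hypothesis on the Hessian is not needed, and the two kinds of step may be interleaved.

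**Key words.** stochastic approximation, noisy function, gradient method, Armijo rule, almost sure convergence.

**AMS subject classification.** 90C15, 62L20

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb{R}^n} f(x), \tag{1}$$

where $f$ is continuously differentiable and has a unique minimizer $x^*$. Both $f$ and $g=\nabla f$ are observed with errors. At the iterate $x_k$ the available data are

$$F_k(x)=f(x)+\xi_k(x),\qquad G_k=g(x_k)+\varepsilon_k, \tag{2}$$

where $\xi_k(x)$ and $\varepsilon_k=\varepsilon_k(x_k)$ are random. We write $f_k=f(x_k)$ and $g_k=g(x_k)$. Adding a constant to $f$ affects nothing below, so we take $f(x^*)=0$.

The SA method of Robbins and Monro [13] copes with noise by taking diminishing steps, which can make it slow. Krejić, Lužanin and Stojkovska [10] proposed to use an Armijo line search until $\|G_k\|$ falls below a threshold $C$, and SA from then on. Their main result [10, Corollary 3.1] is the almost sure convergence of this method, called GSLS, under the assumptions recalled below. Related methods with other directions and line-search rules appear in [8, 9].

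The proof in [10] has three parts. An analysis of the roots of two quadratics shows that Armijo steps exist. An argument by contradiction shows that the line-search phase ends. The convergence itself is then taken from an SA theorem in Chen's book [6].

One could substitute other results for that theorem, but the standard ones rest on martingale convergence [5, 11, 14]. The recent approach of [7] assumes a contraction condition that need not hold here. Li and Orabona [12] avoid martingale convergence by combining a bound in expectation with a deterministic lemma of Alber, Iusem and Solodov [1, Proposition 2]. Their argument needs a bounded gradient, which excludes even quadratic $f$.

Our purpose is to prove the whole theorem of [10] directly. Two observations make this short.

1. For large $k$, both kinds of step satisfy the same descent inequality, written with the deterministic SA gain. The switching time therefore never enters the proof.
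2. That inequality limits how fast $f_k$ can *increase*, however large the gradient is. A crossing argument can thus be applied to the function values, with no gradient bound and no prior proof that the sequence of iterates is bounded.

The tools are classical. The closest model for our probabilistic argument is [12], and crossing arguments of this kind occur in [1, 5]. Comparing a step with a reference step is a familiar device in deterministic optimization [4, Section 1.2]. Deriving a range of acceptable steps from the descent inequality is standard in noisy line search [2, 3]. The contribution here is the combination of the two observations above. No result of the cited papers is used in the proofs.

Section 2 lists the assumptions and two elementary inequalities. Section 3 describes the method and proves its convergence, and Section 4 concludes.

## 2 Preliminaries

The gains form a deterministic sequence with

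$$a_k>0,\qquad \sum_k a_k=\infty,\qquad \sum_k a_k^2<\infty. \tag{3}$$

The norm is Euclidean, $x_0$ is a fixed point of $\mathbb{R}^n$, and $\{\mathcal F_k\}$ is a filtration such that $x_k$ is $\mathcal F_k$-measurable. We keep the labels that the assumptions have in [10]. As usual, conditions on the noise refer to the points at which it is observed.

**A1** For every $r>0$,
$$\beta_r:=\inf_{\|x-x^*\|>r}(x-x^*)^Tg(x)>0.$$

**A2** The vector $\varepsilon_k$ is $\mathcal F_{k+1}$-measurable and $E(\varepsilon_k\mid\mathcal F_k)=0$.

**A4** For some $L>0$, we have $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb{R}^n$.

**A5** For some $M>0$, almost surely all the errors satisfy $|\xi_k(x)|\le M$ and $\|\varepsilon_k\|\le M$.

We discard the null set in A5 once and for all. The theorem in [10] also assumes a growth condition A3, which follows from A4 and A5, and a nonsingular Hessian at $x^*$. We use neither.

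Integrating $g$ along a segment and using A4 gives the descent inequality

$$f(x_k-tG_k)\le f_k-t\,g_k^TG_k+\tfrac L2t^2\|G_k\|^2,\qquad t\ge0. \tag{4}$$

The second inequality bounds the distance to the solution in terms of $f$.

**Lemma 2.1.** *Under A1, for all $x\in\mathbb{R}^n$ and $r>0$,*

$$\|x-x^*\|\le r\,e^{f(x)/\beta_r}. \tag{5}$$

*In particular, every level set $\{f\le v\}$ is compact.*

*Proof.* Write $x=x^*+Rd$ with $R\ge0$ and $\|d\|=1$. Since $f\ge0$, only the case $R>r$ needs proof. For $t>r$, A1 gives $\frac{d}{dt}f(x^*+td)\ge\beta_r/t$. Integrating over $[r,R]$ yields $f(x)\ge\beta_r\ln(R/r)$. ∎

## 3 The gradient method

Fix $c_1\in(0,1)$ and $C,\delta>0$. The method uses two kinds of step.

- A *line-search step* is allowed only when $\|G_k\|\ge C$. It sets $x_{k+1}=x_k-\alpha G_k$, with any $\alpha>\delta$ that satisfies the Armijo condition
$$F_k(x_k-\alpha G_k)\le F_k(x_k)-c_1\alpha\|G_k\|^2. \tag{6}$$
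- An *SA step* sets $x_{k+1}=x_k-a_kG_k$.

**ALGORITHM 1** (GSLS method [10]). Starting from $x_0$, take line-search steps as long as $\|G_k\|\ge C$. From the first index with $\|G_k\|<C$ onward, take only SA steps.

Put

$$s=2\sqrt{2ML}+1,\qquad C_0=\frac{M+s}{1-c_1},\qquad \underline\alpha=\frac{s}{2LC_0}.$$

This is the constant $\underline\alpha$ of [10], and the condition imposed there on the threshold reads

$$C\ge\max\Big\{\frac{4(1-c_1)}{c_1\underline\alpha},\ C_0\Big\}. \tag{7}$$

We first show that line-search steps exist and decrease the true objective.

**Lemma 3.1.** *Assume A4 and A5, and let $\|G_k\|\ge C\ge C_0$.*

*(a) Every $\alpha\in[\underline\alpha,3\underline\alpha]$ satisfies (6). Hence Algorithm 1 is well defined for every $\delta<3\underline\alpha$.*

*(b) If (7) holds, then every $\alpha>0$ satisfying (6) also satisfies*

$$f(x_k-\alpha G_k)\le f_k-\tfrac12c_1\alpha\|G_k\|^2. \tag{8}$$

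*Proof.* We have
$$g_k^TG_k=\|G_k\|^2-\varepsilon_k^TG_k\ge(1-M/C_0)\|G_k\|^2=(c_1+2L\underline\alpha)\|G_k\|^2 .$$
Therefore (4) gives

$$f(x_k-\alpha G_k)\le f_k-c_1\alpha\|G_k\|^2-\tfrac L2\,\alpha(4\underline\alpha-\alpha)\|G_k\|^2. \tag{9}$$

(a) For $\alpha\in[\underline\alpha,3\underline\alpha]$, the last quantity subtracted in (9) is at least $\frac32L\underline\alpha^2C_0^2=3s^2/(8L)>2M$. This absorbs the two function errors in (6).

(b) If $\alpha\le\underline\alpha$, then (9) implies (8). If $\alpha>\underline\alpha$, then (7) gives
$$c_1\alpha\|G_k\|^2\ge c_1\underline\alpha C^2\ge4(1-c_1)C\ge4M.$$
The two function errors thus cancel at most half of the decrease in (6). ∎

Part (a) recovers [10, Theorem 3.1]. Part (b) bounds the length of the line-search phase, which is the purpose of [10, Theorem 3.2]. We record this bound, although the convergence proof does not use it.

**Corollary 3.2.** *Under A4, A5 and (7), Algorithm 1 takes at most $2f_0/(c_1\delta C^2)$ line-search steps.*

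*Proof.* These steps come first, each lowers $f$ by at least $\frac12c_1\delta C^2$, and $f\ge0$. ∎

We now prove the main theorem, which contains [10, Corollary 3.1].

**Theorem 3.3.** *Assume A1, A2, A4, A5, (3) and (7), and let $\delta>0$. Let $\{x_k\}$ be an infinite sequence generated by Algorithm 1 or, more generally, by line-search steps and SA steps taken in any order. Then, almost surely, $x_k\to x^*$ and $\|G_k\|\ge C$ for only finitely many $k$.*

*Proof.* **One inequality for all steps.** Choose a deterministic $m$ such that $a_k\le\min\{1/(2L),\,c_1\delta/4\}$ for all $k\ge m$. For these $k$,

$$f_{k+1}\le f_k-a_kg_k^TG_k+\tfrac L2a_k^2\|G_k\|^2. \tag{10}$$

For an SA step this is (4). For a line-search step, $\|G_k\|\ge C>M$ implies $g_k^TG_k\le2\|G_k\|^2$. Then (8) gives
$$a_kg_k^TG_k\le\tfrac12c_1\delta\|G_k\|^2\le f_k-f_{k+1},$$
which proves (10) in this case too.

Insert $G_k=g_k+\varepsilon_k$ and $\|G_k\|^2\le2\|g_k\|^2+2M^2$ into (10). Since $La_k\le\frac12$, we obtain

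$$f_{k+1}\le f_k-\tfrac12a_k\|g_k\|^2-a_kg_k^T\varepsilon_k+LM^2a_k^2,\qquad k\ge m. \tag{11}$$

As $-\frac12\|g_k\|^2-g_k^T\varepsilon_k\le\frac12\|\varepsilon_k\|^2\le\frac12M^2$, it follows that

$$f_{k+1}\le f_k+M^2a_k,\qquad k\ge m. \tag{12}$$

**Expectations.** For each fixed $k$, the random vector $x_k$ is bounded. This follows by induction: an SA step preserves boundedness by A4 and A5, and a line-search step stays in a level set of $f$ by (8). Hence all terms of (11) are integrable, and A2 gives $E(g_k^T\varepsilon_k)=0$. Summing (11), we get for every $k>m$

$$E\Big(f_k+\tfrac12\sum_{i=m}^{k-1}a_i\|g_i\|^2\Big)\le Ef_m+LM^2\sum_{i=m}^\infty a_i^2<\infty .$$

By Fatou's lemma, almost surely

$$\liminf_{k\to\infty}f_k<\infty\qquad\text{and}\qquad\sum_ka_k\|g_k\|^2<\infty. \tag{13}$$

**Crossings.** Fix a sample path satisfying (13). For $0<u<v$, the set $\{u\le f\le v\}$ is compact and omits $x^*$. By A1, $\|g\|$ is bounded away from zero on this set, so

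$$\sum_{k:\ u\le f_k\le v}a_k<\infty. \tag{14}$$

Suppose that $\liminf f_k<u<v<\limsup f_k$ for some $u,v$. Then there are pairs $i<j$, with $i$ arbitrarily large, such that $f_i<u$, $f_j>v$, and $u\le f_k\le v$ for $i<k<j$. By (12),

$$v-u<f_j-f_i\le M^2\Big(a_i+\sum_{k>i:\ u\le f_k\le v}a_k\Big).$$

The right-hand side tends to zero as $i\to\infty$, a contradiction. Thus $f_k$ has a limit $\ell$, which is finite by (13). If $\ell>0$, then (14) with $u=\ell/2$ and $v=2\ell$ contradicts $\sum a_k=\infty$. Therefore $f_k\to0$.

Now (5) gives $\limsup\|x_k-x^*\|\le r$ for every $r>0$, so $x_k\to x^*$. Finally, $g(x^*)=0$, and hence $\|G_k\|\le L\|x_k-x^*\|+M<C$ for all large $k$. ∎

The following remarks are not needed for the proof.

**Remark 3.4.** The experiments in [10] include a variant that restarts the gains at the index $\tau$ of the first SA step, so that step $k\ge\tau$ uses $a_{k-\tau}$. It converges under the same assumptions. Indeed, $\tau$ is finite by Corollary 3.2, and $\{\tau=j\}\in\mathcal F_{j+1}$. For each $j$ with $P(\tau=j)>0$, the proof above applies under $P(\,\cdot\mid\tau=j)$, with the deterministic gains $a_{k-j}$ and with $m>j$.

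**Remark 3.5.** Theorem 3.2 of [10] is worded as the finiteness of $\{k:\|G_k\|\ge C\}$ under A4, A5 and (7) alone. Its proof and its application concern only the line-search phase, as in Corollary 3.2. If SA indices are counted too, further hypotheses are necessary, and those of Theorem 3.3 suffice.

For an example, take $n=L=M=1$ and $g(x)=x$ for $x\le0$. On $[0,\infty)$ let $g$ be periodic and 1-Lipschitz, with $g(0)=0$, maximum $\frac12$ and minimum $-C$. Let it stay at $\frac12$ long enough before each dip that $\int_0^xg>0$ for all $x>0$. With $x_0=0$, $\xi_k=0$ and $\varepsilon_k=-1$, every step is an SA step and $G_k\in[-C-1,-\frac12]$. So $x_k\to\infty$ with increments tending to zero, and $|G_k|\ge C$ infinitely often.

## 4 Conclusion

The convergence theorem for GSLS follows from the single estimate (11), which holds for both kinds of step once the gains are small. Its expectation gives (13), and its pathwise consequence (12) rules out oscillation. Assumption A2 enters the proof of Theorem 3.3 only through $E(g_k^T\varepsilon_k)=0$, so it can be replaced there by this weaker condition.

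Two restrictions of the original theorem remain. The noise must be bounded, and the threshold in (7) depends on $L$ and $M$, which may be unknown in practice.
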